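# The Power and Limits of Predictive Pricing at Scale: Minimax Regret Under Hidden Confounding of Bounded Information

Claude

*Autonomous unpublished manuscript*

Historical prices respond to demand conditions that were never recorded, so a good predictor of sales can be a poor guide to pricing. We determine how much this costs a seller of $d$ products who holds $n$ independent periods of data. Demand is bounded and non-increasing in own price, and each historical price keeps some variation given the prices listed before it. A hidden state, of any form and strength, shares at most $k\ge1$ nats with the price vector and explains the confounding up to an error $\gamma$. We prove that the minimax revenue loss per product is of order $\min\{1,\ \gamma+(k/d)^{1/3}+k/\log n\}$. For a fixed finite price menu, the exponent $1/3$ becomes $1/2$. A reweighted predictive approach, computed by $d$ convex quadratic programs, attains these rates without instruments, a factor model, or independence among prices. For menus, the rate is unchanged by cross-price effects on an unknown graph of bounded degree, provided that $\log d\le n^{1/4}$ and each price varies given all the others. Diffuse cross-price effects can force a constant loss. For menus and given $k$ and $\gamma$, we also obtain a test of causal-effect optimality that needs no recorded confounders and has the best possible separation rate.

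## 1. Introduction

Retailers hold long records of prices and sales for thousands of products, and they would like to set prices from them. Those records were produced by managers who reacted to the season, the weather, and the competition. Much of what the managers knew was never written down. A regression of sales on price therefore mixes the effect of the price with the effect of whatever prompted it.

To make this precise, consider $d$ products with prices in a set $\mathcal Z\subseteq[0,1]$. Let $Y_i(z)\in[0,1]$ be the demand that product $i$ would see at price $z$, and let $y_i(z)=\mathbb E[Y_i(z)]$. The seller wants to solve
$$\max_{z\in\mathcal Z^d}\Big\{R(z):=\frac1d\sum_{i=1}^d z_i\,y_i(z_i)\Big\}.\tag{1}$$
The data are $n$ independent copies of $(Z,Y)$, where $Z$ is the historical price vector and $Y_i=Y_i(Z_i)$. A *predictive approach* takes a regression curve $\tilde y_i$ computed from these data and solves
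$$\max_{z\in\mathcal Z^d}\ \frac1d\sum_{i=1}^d z_i\,\tilde y_i(z_i).\tag{2}$$

Bertsimas and Kallus (2016) showed that the solution of Problem (1) is not identified. They argued that Problem (2) should still be judged by the revenue it earns. For one product with linear mean demand, they bounded the loss when the confounding error is small, and when demand shocks and prices are jointly normal and non-positively correlated. They also tested optimality when every confounder is recorded. This leaves open the case that worries a practitioner most: can the loss be negligible when confounding is strong, unrecorded, and of unknown sign?

We show that it can, if there are many products, and we find the exact order of the loss. The relevant quantity is the information that the hidden state shares with the whole price vector. A season that takes one of four values may shift every price and every demand curve a great deal, but it carries at most $\log4$ nats in total. A suitable regression spreads this fixed amount over all $d$ products. An individual demand curve may remain badly biased, but Problem (1) depends only on an average.

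We first state the minimax rate, after an example in which the usual regressions fail with a single hidden bit (Section 2). With unlimited data, the optimal rate is attained by regressing each demand on its own price and on the prices of the products listed before it (Section 3). That regression has too many controls to estimate directly. Our main construction replaces it with a sequence of weighting problems and attains the optimal rate for every $n$ and $d$ (Section 4). We then give matching lower bounds (Section 5), treat cross-price effects (Section 6), and derive an optimality test (Section 7).

Several lines of work use many treatments to address hidden confounding. Wang and Blei (2019) fit a factor model under which the treatments are conditionally independent. D'Amour (2019) and Ogburn et al. (2019) showed that such a model does not identify effects in general. Grimmer et al. (2020) showed that, under the assumptions needed for this method to work, regression on all treatments is also asymptotically unbiased. Closest in spirit to our work, Ranganath and Perotte (2018) observed that, for treatments that are iid given the confounder, an additional treatment eventually carries no further information about it.

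More recent methods use conditionally independent treatments (Saha et al. 2026), matrix completion (Abadie et al. 2024), long untreated histories (Deaner et al. 2025), or linear demand with locally exogenous prices (Gupta and Kamble 2026). Such structure can deliver conclusions about individual effects, which we do not claim. Entropy and information restrictions have been studied for a single treatment by Jiang et al. (2023) and Breunig (2026). We know of no earlier minimax rate for many dependent decisions under a bound on confounding information. We credit the tools that we borrow where they are used.

## 2. Shared Confounding and the Gap Between Problems (1) and (2)

### 2.1. The Setting

We treat two price sets. In the *interval* case, $\mathcal Z=[0,1]$. In the *menu* case, $\mathcal Z$ is a fixed set of $B\ge2$ positive prices. In both, $\mu$ is the uniform distribution on $\mathcal Z$, and each $Y_i(\cdot)$ is non-increasing. We write $Z_{<i}=(Z_1,\dots,Z_{i-1})$ and use natural logarithms.

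Assumption 1 **(Bounded Confounding Information).** *There is an unobserved $U$, with values in a standard Borel space, such that $I(U;Z)\le k$ and, with $f_i(z,u)=\mathbb E[Y_i(z)\mid U=u]$,*
$$\big|\mathbb E[Y_i\mid Z,U]-f_i(Z_i,U)\big|\le\gamma\quad\text{almost surely, for every } i.$$

Here $I$ is mutual information and $\gamma\in[0,1]$. If the demand curves are independent of $Z$ given $U$, then $\gamma=0$. If $U$ takes $m$ values, then $k=\log m$ is valid however prices were set. For $d=1$ and constant $U$, the assumption is a bound on the confounding error of Bertsimas and Kallus (2016).

Assumption 2 **(Price Variation).** *For a known $\eta\in(0,1)$ and every $i$, $\mathbb P(Z_i\in\cdot\mid Z_{<i})\ge\eta\,\mu(\cdot)$ almost surely.*

This concerns only the law of the observed prices. We assume no overlap or independence of prices given $U$, and no independence of demands across products.

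Example 1 (Two Stores). Let $\mathcal Z=\{1/2,1\}$ and let $U=\pm1$ with equal probability. Given $U$, a product offered at price $z$ sells one unit with probability $y(z)+U/4$, where $y(1/2)=3/4$ and $y(1)=1/3$. The low price earns $3/8$ and the high price earns $1/3$.

In the first store, each price is independently high with probability $2/3$ if $U=1$ and $1/3$ if $U=-1$. Regression on own price predicts revenue $5/12$ at the high price and $1/3$ at the low one. It picks the wrong price for every product.

One might respond by controlling for all the other prices. In the second store, $d$ is odd and the manager keeps the number $H$ of high prices near $d/2$. Given $U$, the manager chooses among price vectors with $\operatorname{sign}(H-d/2)=U$, with probabilities proportional to $2^{-|H-d/2|}$. The two central values of $H$ carry at least half of the probability. So, with probability at least $1/4$, the other $d-1$ prices are evenly split, and the remaining price reveals $U$. Regressing on all prices and averaging over the others then predicts revenue at least $1/3+1/16$ at the high price and at most $3/8-1/32$ at the low one. This also picks the wrong price for every product.

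Both stores satisfy our assumptions with $k=\log2$, $\gamma=0$, and $\eta=2/3$. In each, the loss is $1/24$ per product however large $d$ is. The second failure is a form of bias amplification (Pearl 2010).

### 2.2. The Minimax Regret

Let $\operatorname{Reg}(z)=\sup R-R(z)$. The minimax regret is
$$\mathfrak M_n=\inf_{\hat z}\ \sup\ \mathbb E[\operatorname{Reg}(\hat z)].$$
The infimum is over all data-driven rules, possibly randomized. The supremum is over all models satisfying Assumptions 1 and 2. Put $\zeta=1/3$ in the interval case and $\zeta=1/2$ in the menu case.

THEOREM 1. *There are $c,C>0$, depending only on $\eta$ and $\mathcal Z$, such that for all $n\ge2$, $d\ge1$, $k\ge1$, and $\gamma\in[0,1]$,*
$$c\,\omega\le\mathfrak M_n\le C\,\omega,\qquad \omega:=\min\Big\{1,\ \gamma+\Big(\frac kd\Big)^{\zeta}+\frac{k}{\log n}\Big\}.$$

The theorem follows from the results of Sections 4 and 5. All proofs are collected in the appendix. When $\gamma=0$, the minimax regret vanishes exactly when $k$ is small relative to both $d$ and $\log n$. The effect of $U$ on demand may be as large as the range $[0,1]$ allows.

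## 3. The Power of Predictive Approaches with Many Products

We begin with a rule for turning demand estimates into prices. In the interval case, divide $[0,1]$ into $B\ge2$ equal cells $C_b$ with endpoints $z_b^-<z_b^+$. In the menu case, the cells are the single prices and $z_b^-=z_b^+$. Given estimates $\hat y_i(b)$, the *cell rule* charges $z_b^-$ for product $i$, where $b$ maximizes $z_b^-\hat y_i(b)$. Define
$$e_i=\max_b\ \operatorname{dist}\big(\hat y_i(b),\,[y_i(z_b^+),y_i(z_b^-)]\big).$$
A bar denotes an average over products, as in $\bar e=\frac1d\sum_ie_i$.

LEMMA 1. *The cell rule has regret at most $2\bar e$ in the menu case and $2\bar e+2/B$ in the interval case.*

Suppose for now that the law of $(Z,Y)$ is known. Consider the *ordered regression*
$$\tilde y_i(z)=\mathbb E\big[\,\mathbb E[Y_i\mid Z_i=z,\,Z_{<i}]\,\big],\tag{3}$$
where the outer expectation uses the marginal law of $Z_{<i}$.

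THEOREM 2. *Under Assumptions 1 and 2,*
$$\sum_{i=1}^d\int\big(|\tilde y_i-y_i|-\gamma\big)_+^2\,d\mu\le\frac{k}{2\eta}.\tag{4}$$
*Consequently:*

*a. The cell averages of $\tilde y_i$ satisfy $\bar e\le\gamma+\sqrt{Bk/(2\eta d)}$.*

*b. Suppose that $\mathcal Z=[0,1]$, $\gamma=0$, and each $y_i$ is linear with slope at most $-b_0<0$. Replace each $\tilde y_i$ by its least-squares line in $L^2(\mu)$, and let $\tilde z$ solve Problem (2). Then $d\cdot\operatorname{Reg}(\tilde z)\le14k/(\eta b_0)$.*

The right side of (4) does not depend on $d$. The bias for product $i$ is governed by what $Z_i$ reveals about $U$ beyond the earlier prices, and these amounts sum to at most $k$. This use of the chain rule is familiar from pinning and correlation rounding (Montanari 2008, Raghavendra and Tan 2012).

In both stores of Example 1, the ordered regression loses at most $\sqrt{6\log2/d}$ per product. On the interval, taking $B$ of order $(d/k)^{1/3}$ gives the rate $\gamma+(k/d)^{1/3}$. In the linear setting of part b, the loss summed over the whole assortment stays bounded as the assortment grows.

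## 4. Attaining the Optimal Rate with Finite Data

The regression (3) has up to $d-1$ controls, and we have assumed no structure that would make it estimable. For a menu, one could limit it to about $\log n$ controls, but Theorem 2 would then give only $\sqrt{k/\log n}$. To reach $k/\log n$, we reweight the data so that its moments are close to those of a randomized experiment.

Let $L=B/\eta$. Index periods by $t$, and write $\mathbb E_n$ for the average over $t$. The procedure is as follows.

1. For $i=1,\dots,d$:

   a. Summarize the earlier products in period $t$ by $v_{ti}=(x_{t1},\dots,x_{t,i-1})/(L\sqrt d)$. This vector is empty when $i=1$.

   b. For weights $W_{ti}\in[0,L]$, define $x_{ti}\in\mathbb R^B$ by $x_{tib}=W_{ti}\mathbb I[Z_{ti}\in C_b]-1$.

   c. Choose the weights to attain
   $$\delta_i^2=\min_{W_{1i},\dots,W_{ni}\in[0,L]}\ \frac1{n^2}\sum_{t,t'=1}^n\frac{\langle x_{ti},x_{t'i}\rangle}{1-\frac12\langle v_{ti},v_{t'i}\rangle},\tag{5}$$
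   taking the minimizer of least norm.

2. Set $\hat y_i(b)=\mathbb E_n\big[W_{ti}\mathbb I[Z_{ti}\in C_b]\,Y_{ti}\big]$ and apply the cell rule.

Each problem (5) is a convex quadratic program in $n$ variables. It is an instance of kernel balancing (Wong and Chan 2018, Kallus 2020). The distinctive choice is the set of covariates being balanced, which are the residuals left by the earlier weighting problems. This choice gives the following deterministic comparison.

LEMMA 2. *Let $X_1^*,\dots,X_d^*$ be independent, equal to $L-1$ with probability $1/L$ and to $-1$ otherwise. For every dataset, all cells $b_1,\dots,b_d$, all $a\in[-1,1]^d$, and every even $p\ge2$,*
$$\mathbb E_n\Big[\Big(\frac1d\sum_ia_ix_{tib_i}\Big)^p\Big]\le\mathbb E\Big[\Big(\frac1d\sum_ia_iX_i^*\Big)^p\Big]+2(4L)^{p-1}\bar\delta.$$

The $X_i^*$ are the centered inverse-probability weights of an experiment that randomizes each product separately. The comparison is uniform in $a$, so we may take $a$ to be the unknown demand profile of any hidden state. We then use the entropy inequality, as Russo and Zou (2016) did to bound selection bias in adaptive data analysis.

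THEOREM 3. *Under Assumptions 1 and 2, the procedure has the following guarantees.*

*a. Suppose that $k\ge1$ and that $\varepsilon\in(0,1/4]$ satisfies*
$$\varepsilon^2\ge Lk/d,\qquad\varepsilon\ge48k/\log n,\qquad4L\le\varepsilon^{-2}.\tag{6}$$
*Then $\mathbb E[\bar e]\le\gamma+6\varepsilon$.*

*b. Suppose that $U$ takes at most $m$ values. With $\nu=3\sqrt{\log(6L)/n}$, every even $p\in[2,d/L]$ gives*
$$\mathbb E[\bar e]\le\gamma+(2m)^{1/p}\sqrt{pL/d}+4L(m\nu)^{1/p}+4L\nu.$$

Part a yields the upper bound in Theorem 1. For a menu, the procedure uses neither $k$ nor $\gamma$. On the interval, it uses $k$ only to choose $B$. We have not optimized the constants.

Part b shows that the same procedure has polynomial rates for simpler hidden states. For example, suppose that the demand curves are independent of $Z$ given some $V\in[0,1]^r$, and that $\mathbb E[Y_i(z)\mid V=v]$ is 1-Lipschitz in $v$ for the sup norm. Prices may depend on $V$ in any way allowed by Assumption 2. Let $U$ be the grid cube of side $1/B$ that contains $V$, so that $m=B^r$ and $\gamma=1/B$. With $p=2$, the expected regret on the interval is
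$$O\Big(B^{-1}+\sqrt{B^{r+1}/d}+B^{1+r/2}(\log B/n)^{1/4}\Big).$$
We do not claim that these polynomial rates are sharp.

## 5. The Limits of Any Approach

Each term of $\omega$ is unavoidable.

THEOREM 4. *There is $c>0$, depending only on $\eta$ and $\mathcal Z$, such that the following hold for all $d\ge1$ and $k\ge1$.*

*a. Every rule, even one that knows the law of $(Z,Y)$, has worst-case expected regret at least $c\min\{1,\gamma+(k/d)^\zeta\}$. In the setting of Theorem 2b with $b_0=3/8$, the worst case is at least $\min\{1,k/d\}/128$.*

*b. Every rule based on $n\ge2$ periods has worst-case expected regret at least $c\min\{1,k/\log n\}$. This holds even if $\gamma=0$, $U$ has entropy at most $k$, and the prices are independent given $U$.*

In part a, the information is divided evenly among product-specific shocks. In part b, it is spent on a fraction of about $k/\log n$ of the periods, whose hidden states are unlikely to recur in the sample. Adding products does not help against such states. The argument is a no-collision construction, in the spirit of Robins and Ritov (1997).

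## 6. Cross-Price Effects

We now take $\mathcal Z$ to be a menu and let $Y_i(z)$ depend on the whole price vector, so that $R(z)=\frac1d\sum_iz_iy_i(z)$. Assumption 1 is read with $f_i(Z,U)$ in place of $f_i(Z_i,U)$. Monotonicity is no longer required.

A *pattern of degree $s$* is a family of sets $N_1,\dots,N_d\subseteq\{1,\dots,d\}$ such that $i\in N_i$, $|N_i|\le s$, and each product belongs to at most $s$ of the sets.

Assumption 3 **(Sparse Substitution).** *For a known $s$ and an unknown pattern $N$ of degree $s$, each $Y_i(z)$ depends only on $z_{N_i}$. Moreover, Assumption 2 holds when $Z_{<i}$ is replaced by all prices other than $Z_i$.*

THEOREM 5. *In the menu case, let $n\ge2$, $k\ge1$, and $\log d\le n^{1/4}$. The minimax regret under Assumptions 1 and 3 is of order $\omega$, with constants depending only on $\eta$, $s$, and $\mathcal Z$.*

Thus the seller need not know which products are substitutes. The proof chooses among patterns by pairwise comparison, following an idea of Goldenshluger and Lepski (2011). This step is an exhaustive search, so Theorem 5 makes no claim about computation.

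Sparsity cannot be replaced by a bound on the total size of the cross-price effects.

THEOREM 6. *Let $\mathcal Z=\{1/2,1\}$, $k=1$, and $\gamma=0$, and let the historical prices be iid uniform. Allow each price to move the mean demand of every other product by up to $1/(4d)$. For every $d$, every rule has worst-case expected regret at least $3/32$, even if it knows the law of $(Z,Y)$.*

## 7. Testing Causal-Effect Optimality Without Ignorability

Bertsimas and Kallus (2016) test the hypothesis $H_0:\operatorname{Reg}(z^\circ)=0$ for a candidate decision $z^\circ$ by adjusting for recorded confounders. Our bounds give a finite-sample test for which the analyst supplies $k$ and $\gamma$ instead.

COROLLARY 1. *Consider the menu case of Theorem 1, or the setting of Theorem 5. There are an estimator $\hat R$ and constants $c,C>0$, with the same dependence as in those theorems, such that:*

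*a. For $\alpha\in(0,1)$, the test that rejects when $\max\hat R-\hat R(z^\circ)>C\omega/\alpha$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\operatorname{Reg}(z^\circ)>2C\omega/\alpha$.*

*b. For some $z^\circ$, every test of $H_0$ against $\operatorname{Reg}(z^\circ)\ge c\omega$ has worst-case type I and type II errors summing to at least $1/2$.*

## 8. Conclusions

We found the minimax regret, up to constants, of pricing many products from observational data when prices vary sufficiently and the confounding carries bounded information. A strong common shock need not prevent near-optimal decisions, although it can defeat both regression on own price and regression on all prices. Ordering the controls is enough with unlimited data, and sequential reweighting attains the optimal rate with finite data. The lower bounds identify three obstacles that remain: product-specific confounding, hidden states too rare to recur, and diffuse substitution. These are the places where experiments or further structure are needed.

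## References

Abadie A, Agarwal A, Dwivedi R, Shah A (2024) Doubly robust inference in causal latent factor models. arXiv:2402.11652.

Bertsimas D, Kallus N (2016) The power and limits of predictive approaches to observational-data-driven optimization. arXiv:1605.02347.

Breunig C (2026) Unconfoundedness as an information constraint. arXiv:2611.03550.

D'Amour A (2019) On multi-cause causal inference with unobserved confounding: Counterexamples, impossibility, and alternatives. *AISTATS*.

Deaner B, Hsiang CW, Zeleneev A (2025) Simple specification-free causal inference in large panels. arXiv:2503.20769.

Goldenshluger A, Lepski O (2011) Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.

Grimmer J, Knox D, Stewart BM (2020) Naïve regression requires weaker assumptions than factor models to adjust for multiple cause confounding. arXiv:2007.12702.

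Gupta V, Kamble V (2026) Causal multi-task demand learning. arXiv:2602.09969.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Jiang Z, Wei L, Kocaoglu M (2023) Approximate causal effect identification under weak confounding. *ICML*.

Kallus N (2020) Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.* 21.

Montanari A (2008) Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

Ogburn EL, Shpitser I, Tchetgen Tchetgen EJ (2019) Comment on "Blessings of multiple causes." arXiv:1910.05438.

Pearl J (2010) On a class of bias-amplifying variables that endanger effect estimates. *UAI*.

Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Ranganath R, Perotte A (2018) Multiple causal inference with latent confounding. arXiv:1805.08273.

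Robins JM, Ritov Y (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* 16.

Russo D, Zou J (2016) Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Saha A, Bates S, Shah D (2026) Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Wang Y, Blei DM (2019) The blessings of multiple causes. *J. Amer. Statist. Assoc.* 114.

Wong RKW, Chan KCG (2018) Kernel-based covariate functional balancing for observational studies. *Biometrika* 105.

## EC.1. Omitted Proofs

We use the inequalities of Pinsker, Hoeffding, and McDiarmid, the bound $\mathrm{KL}\le\chi^2$, and the Donsker–Varadhan entropy inequality: for probability measures $Q,Q_0$ and bounded $F$,
$$\int F\,dQ\le\mathrm{KL}(Q\|Q_0)+\log\int e^F\,dQ_0.\tag{EC.1}$$

***Proof of Lemma 1.*** Fix a product and let $M=\max_bz_b^-\hat y_i(b)$. The chosen price earns at least $M-e_i$. In the menu case, every price earns at most $M+e_i$.

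In the interval case, take $z\ge1/B$ and let $b$ be the last cell with $z_b^+\le z$. Then $z_b^-\ge z-2/B$ and $y_i(z_b^+)\ge y_i(z)$, so
$$M\ge z_b^-y_i(z_b^+)-e_i\ge zy_i(z)-2/B-e_i.$$
Prices below $1/B$ earn at most $1/B$. Averaging over products gives the result. □

***Proof of Theorem 2.*** By Assumption 2, the curve (3) is well defined $\mu$-almost everywhere. Let $P_w$ be the law of $U$ given $Z_{<i}=w$, and let $P_{w,z}$ be its law given also $Z_i=z$. By Assumption 1 and Pinsker's inequality,
$$\Big|\mathbb E[Y_i\mid Z_i=z,Z_{<i}=w]-\int f_i(z,u)\,P_w(du)\Big|\le\gamma+\sqrt{\tfrac12\mathrm{KL}(P_{w,z}\|P_w)}.$$
The integral averages over $w$ to $y_i(z)$. Jensen's inequality gives
$$\big(|\tilde y_i(z)-y_i(z)|-\gamma\big)_+^2\le\tfrac12\,\mathbb E\big[\mathrm{KL}(P_{Z_{<i},z}\|P_{Z_{<i}})\big].$$
Integrate against $\mu$ and use $\mu\le\mathbb P(Z_i\in\cdot\mid Z_{<i})/\eta$. The result is at most $I(U;Z_i\mid Z_{<i})/(2\eta)$. Summing over $i$ proves (4) by the chain rule.

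For part a, the cell average of $y_i$ lies in $[y_i(z_b^+),y_i(z_b^-)]$. Each cell has measure $1/B$, so Cauchy–Schwarz gives
$$e_i\le\gamma+\sqrt B\,\big\|(|\tilde y_i-y_i|-\gamma)_+\big\|_{L^2(\mu)}.$$
Average over $i$ and apply Cauchy–Schwarz and (4).

For part b, let $h_i$ be the fitted line minus $y_i$. Projection is a contraction, so $\sum_i\|h_i\|^2\le k/(2\eta)$. The derivative of $zh_i(z)$ is $h_i(2z)$. Expanding in the orthonormal basis $1,\sqrt{12}(z-\frac12)$ gives $|h_i(2z)|\le\sqrt{28}\,\|h_i\|$ on $[0,1]$.

Let $z_i^*$ be the optimal price. The loss on product $i$ is at most $\sqrt{28}\,\|h_i\|\,|\tilde z_i-z_i^*|$, because $\tilde z_i$ maximizes the fitted revenue. By strong concavity, it is at least $b_0|\tilde z_i-z_i^*|^2$. Hence it is at most $28\|h_i\|^2/b_0$, and we sum over $i$. □

***Proof of Lemma 2.*** Since $2\le B\le L$, we have $\|x_{ti}\|^2\le(L-1)^2+B-1\le L^2$, and so $\|v_{ti}\|\le1$. Define $\Phi(v)=\bigoplus_{j\ge0}2^{-j/2}v^{\otimes j}$. On the unit ball, $\langle\Phi(v),\Phi(v')\rangle=(1-\frac12\langle v,v'\rangle)^{-1}$ and $\|\Phi(v)\|^2\le2$. The objective in (5) is therefore $\|\mathbb E_n[x_{ti}\otimes\Phi(v_{ti})]\|^2$, which is convex in the weights. In particular,
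$$\big|\mathbb E_n[x_{tib}\langle\xi,v_{ti}\rangle^j]\big|\le2^{j/2}\delta_i\qquad\text{for all }b,\ j\ge0,\ \|\xi\|\le1.\tag{EC.2}$$

We replace the summands one at a time, as in Lindeberg's method, using the chord bound of Hoeffding (1963). Put
$$S_{ti}=\frac1d\sum_{j\le i}a_jx_{tjb_j},\qquad T_i=\frac1d\sum_{j>i}a_jX_j^*,\qquad\phi_i(s)=\mathbb E[(s+T_i)^p].$$
For fixed $s$, the function $h(x)=\phi_i(s+a_ix/d)$ is convex. On $[-1,L-1]$ it lies below its chord:
$$h(x)\le\mathbb E[h(X_i^*)]+x\,\frac{h(L-1)-h(-1)}{L}=\phi_{i-1}(s)+\frac{pa_i}{d}\,x\,\mathbb E[(s+Q_i)^{p-1}].$$
Here $Q_i=T_i+a_iV/d$, with $V$ independent and uniform on $[-1,L-1]$. The law of $Q_i$ does not depend on $t$, and $|Q_i|\le L$.

Take $s=S_{t,i-1}$ and $x=x_{tib_i}$, and average over $t$. We have $S_{t,i-1}=L\langle\xi,v_{ti}\rangle$ for a vector $\xi$ of norm at most one that does not depend on $t$. For every $|q|\le L$, the binomial theorem and (EC.2) give
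$$\big|\mathbb E_n[x_{tib_i}(S_{t,i-1}+q)^{p-1}]\big|\le\big((1+\sqrt2)L\big)^{p-1}\delta_i.$$
Therefore
$$\mathbb E_n[\phi_i(S_{ti})]\le\mathbb E_n[\phi_{i-1}(S_{t,i-1})]+\frac pd\big((1+\sqrt2)L\big)^{p-1}\delta_i.$$
Sum over $i$ and use $p(1+\sqrt2)^{p-1}\le2\cdot4^{p-1}$. □

***Proof of Theorem 3.*** Let $\mathbf Z$ denote all observed prices. The weights are functions of $\mathbf Z$. Let $P_t$ be the conditional law of $U$ given $Z=Z_t$, and let $P_U$ be its marginal law. Define
$$F_{ti}(z)=\int f_i(z,u)\,P_t(du),\qquad\kappa=\mathbb E_n\big[\mathrm{KL}(P_t\|P_U)\big].$$
Then $\mathbb E[F_{ti}(z)]=y_i(z)$ and $\mathbb E[\kappa]=I(U;Z)\le k$.

*Step 1: Sampling errors.* With $z$ ranging over cell endpoints, let
$$\Delta_i=\max\Big\{\frac{\delta_i}{2L},\ \max_b\frac{|\hat y_i(b)-\mathbb E[\hat y_i(b)\mid\mathbf Z]|}{L},\ \max_z\big|\mathbb E_n[F_{ti}(z)]-y_i(z)\big|\Big\}.$$

To bound $\delta_i$, consider the weights $W^*_{ti}=1/\mathbb P(Z_i\in C_b\mid Z_{<i}=Z_{t,<i})$, where $C_b$ contains $Z_{ti}$. They are feasible in (5) by Assumption 2. Condition on the prices of products $1,\dots,i-1$ in all periods. The $v_{ti}$ are then fixed. The vectors $x^*_{ti}\otimes\Phi(v_{ti})$ built from $W^*$ are independent and centered, with norm at most $2L$.

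The norm of their average bounds $\delta_i$ and has mean at most $2L/\sqrt n$. McDiarmid's inequality gives $\mathbb P(\delta_i/(2L)>(1+x)/\sqrt n)\le e^{-x^2/2}$. The other terms of $\Delta_i$ are deviations of averages of independent $[0,1]$-valued variables, conditionally on $\mathbf Z$ in the case of $\hat y_i(b)$. Hoeffding's inequality and a union bound give
$$\mathbb P\big(\Delta_i>(1+x)/\sqrt n\big)\le6L\,e^{-x^2/2}\qquad(x\ge0).$$
Integrating this tail shows that, for any $M$ variables satisfying it,
$$\mathbb E[\max\Delta]\le\frac{2+\sqrt{2\log(6LM)}}{\sqrt n}\le3\sqrt{\frac{\log(6LM)}n}.\tag{EC.3}$$
In particular, $\mathbb E[\bar\Delta]\le\nu$. The error term in Lemma 2 is at most $(4L)^p\bar\Delta$.

*Step 2: Isolating the confounding.* If $Z_{ti}\in C_b$, then Assumption 1 and monotonicity give
$$F_{ti}(z_b^+)-\gamma\le\mathbb E[Y_{ti}\mid\mathbf Z]\le F_{ti}(z_b^-)+\gamma.$$
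Multiply by $1+x_{tib}=W_{ti}\mathbb I[Z_{ti}\in C_b]\ge0$ and average over $t$. Since $|\mathbb E_n[x_{tib}]|\le\delta_i$ by (EC.2) and $\gamma\le1$, we obtain
$$e_i\le\gamma+A_i+4L\Delta_i,\qquad A_i:=\max_b\ \max_{z\in\{z_b^-,z_b^+\}}\big|\mathbb E_n[x_{tib}F_{ti}(z)]\big|.\tag{EC.4}$$

Fix $\mathbf Z$. Choose a cell $b_i$, an endpoint $z_i$, and a sign $\sigma_i$ attaining $A_i$, and put
$$S_t(u)=\frac1d\sum_i\sigma_if_i(z_i,u)\,x_{tib_i}.$$
Then $\bar A=\mathbb E_n\int S_t(u)\,P_t(du)$, and Lemma 2 applies to $S_t(u)$ for each fixed $u$.

Write $D=d/L$ and $S^*=\frac1d\sum_ia_iX_i^*$, where $a\in[-1,1]^d$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives the first of the bounds
$$\mathbb E[e^{\theta S^*}]\le e^{\theta^2/D}\quad(|\theta|\le D),\qquad\mathbb E|S^*|^p\le2(p/D)^{p/2}\quad(p\le D).\tag{EC.5}$$
The second follows from the first and $|s|^p\le(p/(e\theta))^pe^{\theta|s|}$, with $\theta=\sqrt{pD}$.

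*Step 3: Part b.* By Jensen's inequality, $P_t(\{u\})\le1$, and Lemma 2,
$$\bar A^p\le\sum_u\mathbb E_n[S_t(u)^p]\le m\big(2(p/D)^{p/2}+(4L)^p\bar\Delta\big).$$
Take $p$-th roots and expectations, and use (EC.4).

*Step 4: A truncated exponential moment.* Assume now the conditions of part a. Set $\lambda=k/\varepsilon$ and $\ell=\log(1/\varepsilon)>5/4$. By (6),
$$D\ge\lambda/\varepsilon,\qquad\lambda^2/D\le k,\qquad\varepsilon^{-12}\le e^{12\lambda}\le n^{1/4}.$$
Since $\lambda/\ell\ge1/(\varepsilon\ell)>2$, there is an even integer $p\in[4\lambda/\ell,\,5\lambda/\ell]$. It satisfies
$$p/D\le4\varepsilon\le1,\qquad\big(p/(4D)\big)^{p/2}\le\varepsilon^{p/2}\le e^{-2\lambda},\qquad(4L)^p\le e^{10\lambda}.$$

Bounding the tail of the power series shows that, for every real $s$,
$$\cosh\big(\lambda\min\{|s|,2\}\big)\le\sum_{j<p,\ j\text{ even}}\frac{(\lambda s)^j}{j!}+e^{2\lambda}\Big(\frac s2\Big)^p.$$
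Apply Lemma 2 to each nonconstant monomial, and then use (EC.5). For every $u$,
$$\begin{aligned}\mathbb E_n\big[\cosh(\lambda\min\{|S_t(u)|,2\})\big]&\le e^{\lambda^2/D}+2e^{2\lambda}\Big(\frac p{4D}\Big)^{p/2}+(e^\lambda+e^{2\lambda})(4L)^p\bar\Delta\\&\le e^k+2+2n^{1/4}\bar\Delta.\end{aligned}$$

*Step 5: Part a.* Apply (EC.1) to two laws of the pair $(t,u)$. Under both, $t$ is uniform on $\{1,\dots,n\}$. Under $Q$ we draw $u$ from $P_t$, and under $Q_0$ from $P_U$. Their divergence is $\kappa$. Using $e^x\le2\cosh x$ and Step 4,
$$\begin{aligned}\lambda\,\mathbb E_n\int\min\{|S_t(u)|,2\}\,P_t(du)&\le\kappa+\log\big(2e^k+4+4n^{1/4}\bar\Delta\big)\\&\le\kappa+3k+n^{1/4}\bar\Delta.\end{aligned}\tag{EC.6}$$

It remains to remove the truncation. Let $S_t^0=\frac1d\sum_ix_{tib_i}$, which does not depend on $u$. Since $|x|\le x+2$ for $x\ge-1$, we have $|S_t(u)|\le2+S_t^0$. Hence
$$|S_t(u)|\le\min\{|S_t(u)|,2\}+|S_t^0|.$$
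Lemma 2 with $p=2$, together with $L/d\le\varepsilon^2$, gives
$$\mathbb E_n|S_t^0|\le\big(\varepsilon^2+\varepsilon^{-4}\bar\Delta\big)^{1/2}\le\varepsilon+\varepsilon^{-5}\bar\Delta\le\varepsilon+n^{1/4}\bar\Delta.$$
Combine this with (EC.4) and (EC.6). Since $\lambda\ge1$ and $4L\le n^{1/4}$, we get the pathwise bound
$$\bar e\le\gamma+\varepsilon\,(4+\kappa/k)+3n^{1/4}\bar\Delta.\tag{EC.7}$$
Finally, $\mathbb E[\kappa]\le k$ and $3n^{1/4}\nu\le9\varepsilon^{12}\sqrt{6L}\le\varepsilon$. □

***Proof of Theorem 4.*** We use one family of models throughout. Choose $\beta>0$, a curve $g:\mathcal Z\to[2\beta,1-2\beta]$, and $\psi:\mathcal Z\to[-1,1]$ such that $\int\psi\,d\mu=0$ and both $g\pm\beta\psi$ are non-increasing. Let $\theta\in\{-1,1\}$ and $\rho,\pi\in[0,1]$.

The state $U$ is the zero vector with probability $1-\pi$. Otherwise it is drawn from a law on $\{-1,1\}^d$ that is invariant under $u\mapsto-u$. Given $U=u$, the prices are independent with $\mu$-densities $1+\rho u_i\psi$. Set
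$$f_i(z,u)=g(z)+\theta\beta\big(\rho\,\psi(z)u_i^2-u_i\big),\qquad Y_i(z)=\mathbb I[V_i\le f_i(z,U)],$$
where the $V_i$ are iid uniform on $[0,1]$ and independent of $(U,Z)$. These demand curves are non-increasing and are independent of $Z$ given $U$. Their mean is $y^\theta=g+\theta\tau\beta\psi$, where $\tau=\pi\rho$.

Let $r_0=\sup_zzg(z)$. Since $y^++y^-=2g$, the regrets of any price vector under $\theta=1$ and $\theta=-1$ average to at least
$$G(\tau):=\tfrac12\Big(\sup_zzy^+(z)+\sup_zzy^-(z)\Big)-r_0.$$

Suppose that the law on $\{-1,1\}^d$ is uniform. Given $U\ne0$, the triples $(U_i,Z_i,Y_i)$ are independent across $i$, with $Z_i\sim\mu$ and $\mathbb E[U_i\mid Z_i]=\rho\psi(Z_i)$. So, whether or not $U=0$,
$$\text{the pairs }(Z_i,Y_i)\text{ are iid, with }Z_i\sim\mu\text{ and }Y_i\mid Z_i\sim\mathrm{Bernoulli}(g(Z_i)).\tag{EC.8}$$
This law does not depend on $\theta$.

*Choice of curves.* For a menu, take $g(z)=z_{\min}/(2z)$, $\psi=\mathbb I[z=z_{\min}]-\mathbb I[z=z_{\max}]$, and $\beta$ small enough in terms of the menu. Then $G(\tau)\ge\tau\beta z_{\min}$.

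For the interval, take $\beta=1/8$. Let $g(z)=3/4-z/2$ on $[0,1/2]$ and $g(z)=1/(4z)$ on $[1/2,1]$. Its slope is at most $-1/4$, and $zg(z)=r_0=1/4$ on $[1/2,1]$. For $0<h\le1/8$, let $\psi$ vanish outside $[\frac12,\frac12+4h]$. Inside, let it interpolate linearly the values $0,h,-h,0$ at $\frac12,\frac12+h,\frac12+3h,\frac12+4h$. Then $\int\psi^2d\mu=4h^3/3$ and $G(\tau)\ge\tau h/16$.

For linear demand, take $\beta=1/8$, $g(z)=3/4-z/2$, and $\psi(z)=z-1/2$. The slopes of $y^\theta$ are at most $-3/8$. Evaluating revenue at $z=3/4+\theta\tau/8$ gives $G(\tau)\ge\tau^2/128$.

*Part a.* Take $\pi=1$ and the uniform law. By (EC.8), Assumption 2 holds and every rule loses at least $G(\rho)$ for some $\theta$. Also,
$$I(U;Z)=\sum_iI(U_i;Z_i)\le d\rho^2\int\psi^2\,d\mu.$$
For the menu and for linear demand, take $\rho^2=\min\{1,k/d\}$. For the interval, take $\rho=1$ and $h=\min\{1/8,(k/(2d))^{1/3}\}$. In each case Assumption 1 holds with no residual error, which gives the terms in $k/d$.

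For the term $\gamma$, take $\rho=\gamma$, and $h=1/8$ in the interval case. By (EC.8), $|\mathbb E[Y_i\mid Z]-y^\theta(Z_i)|\le\gamma$. So Assumption 1 holds with a constant hidden variable, and $G(\gamma)\ge c\gamma$.

*Part b.* Take $\rho=1-\eta$ and $\pi=\min\{1,k/(4\log(2n^2))\}$, with $h=1/8$ in the interval case. For a list $w_1,\dots,w_{n^2}\in\{-1,1\}^d$, let the nonzero state be $\pm w_J$, with a uniform sign and a uniform index $J$. The entropy of $U$ is at most $\log2+\pi\log(2n^2)\le k$. Given $U$, the prices are independent with densities at least $\eta$, so Assumption 2 holds. The mean demand $y^\theta$ does not depend on the list.

Now draw the entries of the list independently and uniformly. Draw an index $J_t$ for every period, whether or not it is used. With probability at least $1/2$, the $n$ indices are distinct. On this event, the nonzero states in the sample are independent and uniform on $\{-1,1\}^d$. By (EC.8), the conditional law of the data then does not depend on $\theta$. Averaged over the list and $\theta$, every rule therefore has regret at least $G(\pi\rho)/2\ge c\min\{1,k/\log n\}$. □

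***Proof of Theorem 1.*** The lower bound is Theorem 4. For the upper bound, recall that regret is at most one. It suffices to treat the case where the $\varepsilon$ chosen below is smaller than a constant depending on $\eta$ and $\mathcal Z$.

For a menu, take $\varepsilon=\max\{\sqrt{Lk/d},\,48k/\log n\}$. Theorem 3a applies when $\varepsilon\le\min\{1/4,(4L)^{-1/2}\}$.

For the interval, take $\varepsilon=\max\{(2k/(\eta d))^{1/3},\,48k/\log n\}$ and $B=\lceil1/\varepsilon\rceil$. When $\varepsilon\le\eta/8$, we have $L\le2/(\eta\varepsilon)$, and (6) holds.

In both cases Lemma 1 bounds the expected regret by $2\gamma+14\varepsilon$. □

***Proof of Theorem 5.*** The menu models in the proof of Theorem 4 satisfy Assumption 3 with $N_i=\{i\}$, which gives the lower bound. Below, $C$ denotes constants depending only on $\eta$, $s$, and $\mathcal Z$.

*An estimator for each pattern.* Let $P$ be a pattern of degree $2s$. Each $P_i$ meets fewer than $4s^2$ of the other sets. So we can color the products with $4s^2$ colors in such a way that sets of the same color are disjoint. Cut each color class into groups of $q=\lceil\log^2n\rceil$ products and at most one smaller group. There are at most $d/q+4s^2$ groups. All of these choices are made without looking at the data.

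Within a group, regard $Z_{P_i}$ as the decision for product $i$, with one cell for each of its values. Put $L=(B/\eta)^{2s}$. By disjointness and Assumption 3, each cell has probability at least $1/L$ given the earlier decisions in the group. The proofs of Lemma 2 and Theorem 3 need only this property, which also limits each decision to $L$ cells. Monotonicity is not used when cells are single points. We keep $P_t$ and $\kappa$ defined by the full price vector.

Run the weighting procedure in each group and clip its estimates to $[0,1]$. Define
$$\hat R_P(z)=\frac1d\sum_iz_i\,\hat y_i(z_{P_i}).$$

*A uniform error bound.* Suppose that $P_i\supseteq N_i$ for all $i$. For a group of size $d'$, set $\varepsilon'=\max\{\sqrt{Lk/d'},\,48k/\log n\}$. If $\varepsilon'\le\min\{1/4,(4L)^{-1/2}\}$, then (EC.7) bounds the group's average error. Otherwise, that error is at most $1\le C\varepsilon'$. By Cauchy–Schwarz and $k\ge1$,
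$$\sum_{\text{groups}}\frac{d'}d\sqrt{\frac k{d'}}\le\sqrt{k\Big(\frac1q+\frac{4s^2}d\Big)}\le\frac k{\log n}+2s\sqrt{\frac kd}.$$
Hence, simultaneously for all such $P$,
$$\|\hat R_P-R\|_\infty\le\mathcal E:=\gamma+C\Big(1+\frac\kappa k\Big)\Big(\sqrt{\frac kd}+\frac k{\log n}\Big)+3n^{1/4}\Delta_{\max},$$
where $\Delta_{\max}$ is the largest $\Delta_i$ arising from any of these patterns.

Each such $\Delta_i$ is specified by an ordered list of at most $q$ pairs $(j,P_j)$ and a position in the list. There are at most $q^2(d+1)^{(2s+1)q}$ possibilities. By (EC.3) and $\log d\le n^{1/4}$,
$$n^{1/4}\,\mathbb E[\Delta_{\max}]\le Cn^{-1/8}\log n\le C/\log n.$$
Thus $\mathbb E[\mathcal E]\le C(\gamma+\sqrt{k/d}+k/\log n)$.

*Choosing a pattern.* Among patterns of degree $s$, let $\hat P$ minimize
$$\max_{P'\text{ of degree }s}\ \|\hat R_P-\hat R_{P\cup P'}\|_\infty,$$
where unions are taken set by set. At $P=N$ this criterion is at most $2\mathcal E$. Therefore
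$$\|\hat R_{\hat P}-R\|_\infty\le\|\hat R_{\hat P}-\hat R_{\hat P\cup N}\|_\infty+\|\hat R_{\hat P\cup N}-R\|_\infty\le3\mathcal E.$$
A maximizer of $\hat R_{\hat P}$ has regret at most $\min\{1,6\mathcal E\}$. □

***Proof of Theorem 6.*** Let $\sigma(z)=\frac1d\sum_j(4z_j-3)$, which is an average of signs. Given $Z$, let $U_1,\dots,U_d$ be independent signs with mean $\sigma(Z)$. Comparing their conditional law with the uniform law gives $I(U;Z)\le d\,\mathbb E[\sigma(Z)^2]=1$. For $\theta=\pm1$, generate demands as in the proof of Theorem 4 from
$$f_i(z,u)=\frac1{4z_i}+\frac\theta8\big(\sigma(z)-u_i\big)\in[0,1].$$
Changing another product's price moves $f_i$ by $1/(4d)$. Given $Z$, the $Y_i$ are independent Bernoulli variables with means $1/(4Z_i)$, under either value of $\theta$. The true objective is
$$R^\theta(z)=\frac14+\frac\theta8\,\sigma(z)\cdot\frac1d\sum_iz_i.$$
All high prices earn $1/4+1/8$ when $\theta=1$, and all low prices earn $1/4+1/16$ when $\theta=-1$. Since $R^++R^-\equiv1/2$, the two regrets of any price vector sum to at least $3/16$. □

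***Proof of Corollary 1.*** Use the plug-in objective from Section 4 with estimates clipped to $[0,1]$, or use $\hat R_{\hat P}$. The proofs above give $\mathbb E\|\hat R-R\|_\infty\le C\omega/2$ for a suitable $C$. The test statistic differs from $\operatorname{Reg}(z^\circ)$ by at most $2\|\hat R-R\|_\infty$. Markov's inequality gives part a.

For part b, let $z^\circ$ charge $z_{\min}$ for every product, and use the menu models in the proof of Theorem 4. This decision is optimal when $\theta=1$ and has regret at least $2G(\tau)$ when $\theta=-1$. The two laws of the data, averaged over the list where one is used, are within total variation distance $1/2$. For at least one of the three choices of $(\rho,\pi)$ made there, $2G(\tau)\ge c\omega$. □
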